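# A Dichotomy for Learning One Ordered Tree Rule with Local Variables under Reducible Background Knowledge via Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal ordered tree system is a logic program whose terms are ordered tree patterns. Uchida et al. showed that, under conditions on the background knowledge, one *primitive* rule is learnable from one positive example and membership queries. We remove primitivity. The target is one non-recursive rule with a linear head, and its body is any conjunction of background atoms over variables and labels, with shared and local variables allowed. We classify all fixed backgrounds over a finite alphabet of at least two labels that are *reducible*. This means that there is a domain predicate and that every tree with several edges in the domain behaves like each of two edge labels. Any finite database with a domain predicate qualifies.

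For heads with at most $n$ edges and a smallest positive example, the number of membership queries needed is either $\Theta(n^d)$ for an integer $d$, or $2^{\Theta(n)}$. In the first case the optimum is attained in polynomial time and a constant number of rounds. The case and the exponent are computable from the true atoms on labels. Starting from an arbitrary example with $N$ edges costs $O(N^4)$ further queries. The lower bounds are unconditional.

## 1 Introduction

Learning a clause from one example, background knowledge and questions to a teacher is an old goal of inductive logic programming [13]. For tree structured data, Uchida et al. [15] studied it within Formal Graph Systems [16]. They gave sufficient conditions on the background under which one primitive rule is identified from one positive example and polynomially many membership queries.

A primitive rule has unary predicates, and each of its variables occurs in exactly one body atom. It therefore cannot relate two parts of a tree. For example, it cannot say that the labels at $x$ and $y$ have a common neighbor in a taxonomy:
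$$r(f)\leftarrow near(x,z),\ near(y,z).$$
Here $x$ and $y$ occur in the tree pattern $f$, while $z$ is a *local* variable that no example reveals.

In this paper we ask which background knowledge makes such rules learnable, and at what cost. We answer both questions for every fixed reducible background (Section 2) with at least two edge labels. Learnability is governed by two conditions on binary operations on the labels: the existence of a *link* and of *merges*.

- If both conditions hold, then after the example has been shrunk, $\Theta(n^d)$ queries are necessary and sufficient. They can be computed in polynomial time and asked in constantly many rounds, however long the target's body is.
- If either condition fails, exponentially many queries are necessary, even for rules of linear size.

Local variables can create constraints of unbounded arity, so there is in general no polynomial list of candidate constraints to test. It is part of the theorem that subexponential learnability forces a bound on this arity.

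For bodies with local variables over a fixed finite structure, learning from equivalence queries was studied by Dalmau and Jeavons [10]. Idziak et al. [11] gave a polynomial-time learner for structures with few subpowers. Chen and Valeriote [9] completed that classification under cryptographic assumptions. Those learners depend on counterexamples, which ours does not receive.

For membership queries and no local variables, Bessiere et al. [4] showed that constraint networks are not polynomially learnable in general. Bshouty et al. [6] came within a factor $|\mathcal F|$ of the optimal query count for conjunctions from a given finite set $\mathcal F$, by moving through the lattice of hypotheses. Hidden hypergraphs [2] and products of concepts [8] are known learnable cases. Ten Cate and Dalmau [7] learn conjunctive queries from membership queries in which the learner chooses the database, whereas here it is fixed. Links come from the work of Larose, Loten and Tardif [12], and their relation to connectedness is developed by Briceño et al. [5]. For learning graph clause systems in the limit, see Shoudai et al. [14].

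## 2 Formal Ordered Tree Systems with Relational Background Knowledge

Let $\Lambda$ be a finite set of edge labels with $|\Lambda|\ge2$. A *tree* is a rooted ordered tree with edges labeled in $\Lambda$. Node labels are omitted. A *pointed tree* is a tree with at least one edge and a marked leaf. We identify a label $a$ with the pointed tree consisting of one edge labeled $a$.

A *term tree pattern* is a tree in which some edges carry variables instead of labels. It is linear: no variable occurs twice. To substitute a pointed tree $g$ for a variable edge $(u,v)$, we delete the edge, identify the root of $g$ with $u$, and identify its marked leaf with $v$. The children of the root of $g$ take the place of $v$ among the children of $u$.

A *background* $\Gamma$ is a program, possibly recursive, with finitely many predicates of arbitrary positive arities. We use only the relation on pointed trees that each predicate defines. We call $\Gamma$ **reducible** if the following conditions hold.

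- **(R1)** There is a unary predicate $dom$ that holds for every label and for every argument of every true atom.
- **(R2)** Every tree $g$ with at least two edges has a set $\tau(g)$ of two distinct labels with the following property. For each marking of $g$ that satisfies $dom$, replacing it by a label of $\tau(g)$ in one argument of an atom never changes the truth value.

For a label $a$, put $\tau(a)=\{a\}$. Note that $\tau(g)$ does not depend on the marked leaf. As in Condition 2 of [15], two labels serve to tell a variable from a constant. The following backgrounds are reducible:

- any finite set of facts on labels, together with the facts $dom(a)$ for $a\in\Lambda$;
- any one-predicate system of [15] that has a fact for every label;
- any background satisfying (R1) whose predicates depend only on the states that a deterministic tree automaton assigns to their arguments, provided each state reached by a larger tree is reached by two labels.

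A *rule* over $\Gamma$ has the form $\alpha=r(f)\leftarrow B_1,\dots,B_m$. Here $r$ is a new predicate, $f$ is a term tree pattern with at least one edge, and each $B_j$ is a background atom whose arguments are variables or labels. Every variable of $f$ occurs in the body. Variables may be repeated in the body and need not occur in $f$. The language $L(\alpha)$ consists of the trees $f\theta$ such that $\theta$ assigns pointed trees to all variables and makes all $B_j\theta$ true.

The *shape* of $\alpha$ is the unlabeled ordered tree underlying $f$. If $V$ is its edge set, let $T_\alpha\subseteq\Lambda^V$ be the set of labelings of the shape that belong to $L(\alpha)$.

From now on a predicate also denotes its restriction to labels. A *formula* is an existentially quantified conjunction of background atoms and equations $z=a$, where $z$ is a variable and $a\in\Lambda$. Equations between two variables are not allowed. A relation $T\subseteq\Lambda^V$ is *definable* if a formula with free variables in $V$ defines it over $\Lambda$. Definable relations are closed under intersection, product, projection, fixing a coordinate, and substituting variables for variables.

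We write $T|_Z$ for the projection onto $Z$, and $\langle S\rangle$ for the least definable relation containing $S$. A *polymorphism* is an operation $h$ on $\Lambda$ that satisfies $h(a,\dots,a)=a$ and preserves every predicate when applied coordinatewise. Applying it also to the witnesses of quantified variables shows that it preserves every definable relation.

**Lemma 1.** *A formula for $\langle S\rangle$ is computable from a nonempty set $S\subseteq\Lambda^V$ and the true atoms on labels.*

*Proof.* Write the $m$ tuples of $S$ as rows, so that each variable in $V$ has a column in $\Lambda^m$. Add one quantified variable for every column in $\Lambda^m$. Take the conjunction of all atoms and equations on these variables that hold in all $m$ rows. This formula holds on $S$.

Let $\varphi$ be any formula that holds on $S$. Choose witnesses in each row, and replace each quantified variable of $\varphi$ by the added variable with the same column. Every conjunct of $\varphi$ becomes one of ours. Hence our formula implies $\varphi$. ∎

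**Lemma 2.** *Let $\Gamma$ be reducible.*

1. *Each $T_\alpha$ is definable. Conversely, a satisfiable formula on the edges of a shape can be converted in polynomial time into a rule $\alpha$ of that shape and of linear size, such that the formula defines $T_\alpha$.*
2. *$L(\alpha)$ consists of the trees obtained by replacing each edge $v$ of the shape with a pointed tree $g_v$ satisfying $dom$, subject to $\prod_v\tau(g_v)\subseteq T_\alpha$.*

*In particular, the shape and $T_\alpha$ determine $L(\alpha)$.*

*Proof.* (1) A labeling of the shape can arise only by substituting single edges for the head variables. By (R1) and (R2), the local variables can be taken to be labels too. So $T_\alpha$ is defined by the body, with local variables quantified and an equation for each constant edge of the head. For the converse, substitute $a$ for $z$ everywhere for each equation $z=a$. Then add $dom(x)$ for each remaining head variable $x$.

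(2) At a constant edge labeled $a$, the inclusion forces $\tau(g_v)=\{a\}$, that is, $g_v=a$. At variable edges, (R1) requires $dom(g_v)$. By (R2), the body is satisfiable for the $g_v$ if and only if it is satisfiable for one, equivalently every, choice of labels from the sets $\tau(g_v)$. ∎

## 3 Learning of Rules with Local Variables via Queries

We use the model of Angluin [1]. The learner knows $\Gamma$ and receives one positive example, that is, a tree in $L(\alpha_*)$ for an unknown target rule $\alpha_*$. A **membership query (MQ)** asks whether a tree belongs to $L(\alpha_*)$. A **restricted subset query (rSQ)** asks whether $L(\beta)\subseteq L(\alpha_*)$ for a rule $\beta$. The learner *identifies* the target if it outputs a rule with the same language.

Let $q_\Gamma(n)$ be the least number of MQs that suffices to identify every target whose head has at most $n$ edges, given a positive example with the fewest possible edges.

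Put $P=\Lambda^2$. A tuple in $\Lambda^P$ is a binary operation on $\Lambda$, and $\pi_1,\pi_2\in\Lambda^P$ denote the two projections.

**Links.** Two binary polymorphisms $h,h'$ are *adjacent* if, for every predicate $p$ and all $u,v\in p$,
$$\prod_j\{h(u_j,v_j),\,h'(u_j,v_j)\}\subseteq p .$$
A *link* of length $\ell$ is a sequence $\pi_1=f_0,f_1,\dots,f_\ell=\pi_2$ in which consecutive members are adjacent.

**Merges.** A *step* is a pair $(U,b)$ such that $U\subseteq\Lambda$ is nonempty and definable, $b\notin U$, and no definable set lies strictly between $U$ and $U^+=\langle U\cup\{b\}\rangle$. For a step and $i=1,2$, let
$$M_i=\big\langle\,(U\times\{\pi_1,\pi_2\})\cup\{(b,\pi_i)\}\,\big\rangle\subseteq\Lambda\times\Lambda^P .$$
A *merge* for $(U,b)$ is an operation $g$ with $(b,g)\in M_1\cap M_2$. Informally, if one of two contexts $u,v$ lets a label move from $U$ to $b$, then so does $g(u,v)$ (Lemma 8).

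We call $\Gamma$ **tame** if it has a link and every step has a merge. A relation $T$ is *$d$-decomposable* if it contains every $t$ such that $t|_Z\in T|_Z$ for all $Z$ with $|Z|\le d$.

Table 1 places the result among earlier ones. OP stands for one positive example, which has $N$ edges, and EQ stands for equivalence queries.

**Table 1.** Learning one rule under fixed background knowledge.

| Body and background | Model | Result |
|---|---|---|
| Primitive body, conditions on labels | OP & MQ | $O(N^2)$ or $O(N^4)$ queries [15] |
| Conjunction from a finite set $\mathcal F$ | MQ | Within a factor $\lvert\mathcal F\rvert$ of optimal [6] |
| Any conjunction, finite structure | Improper EQ | Polynomial with few subpowers [11], otherwise cryptographically hard [9] |
| Any conjunction, reducible background | Smallest OP & MQ | $\Theta(n^d)$ if tame, otherwise $2^{\Theta(n)}$ [Theorem 1] |

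**Theorem 1.** *Let $\Gamma$ be a fixed reducible background over a finite alphabet $\Lambda$ with $|\Lambda|\ge2$.*

1. *If $\Gamma$ is tame, there is a least $d\ge1$ such that all definable relations are $d$-decomposable, and $q_\Gamma(n)=\Theta(n^d)$. Given any positive example with $N$ edges, Algorithm 1 identifies the target in time polynomial in $N$. It uses $O(N^4)$ MQs to find a smallest example, with $n$ edges. It then asks $O(n^d)$ MQs in a number of parallel rounds that depends only on $\Gamma$.*
2. *If $\Gamma$ is not tame, then $q_\Gamma(n)=2^{\Theta(n)}$. The lower bound holds for targets of total size $O(n)$.*

*Both lower bounds hold for randomized learners that succeed with probability at least $2/3$ and may also ask rSQs. Given the true atoms on labels, one can decide whether $\Gamma$ is tame and, if so, compute $d$.*

**Corollary 1.** *A reducible background with a link of length at most two is tame. In particular, a reducible background with only unary predicates is tame, with $d=1$.*

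**Corollary 2.** *Let $\Gamma$ be reducible and $\Lambda=\{0,1\}$. Delete from each predicate the positions at which it is constant. Then $\Gamma$ is tame if and only if the resulting relations are all closed upward or all closed downward. Every exponent $d\ge1$ occurs.*

**Corollary 3.** *Let $\Lambda$ be the vertex set of a tree (a taxonomy) with at least three vertices. Let $\Gamma$ be reducible with predicates $dom$ and $near$, where $near(a,b)$ holds for labels at distance at most one. Then $\Gamma$ is tame and $q_\Gamma(n)=\Theta(n^2)$.*

### 3.1 Backgrounds That Are Not Tame

A *sunflower with $M$ petals* consists of definable relations $H,T_1,\dots,T_M\subseteq\Lambda^k$ with $\emptyset\ne H\subsetneq T_i$ and $T_i\cap T_j=H$ for $i\ne j$. The next lemma adapts Angluin's adversary argument [1]. A large query tree can match a head in many ways, so the shape has to be chosen with care.

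**Lemma 3.** *A sunflower with $M$ petals in $\Lambda^k$ forces at least $M/2$ queries for targets with $2k$ edges, even with randomization and rSQs.*

*Proof.* Take the shape whose root has $k$ children, each of which has one child. Fix a label $a_0$. For a nonempty definable $T\subseteq\Lambda^k$, let $L_T$ be the language of a rule that puts $a_0$ on the upper edges and imposes $T$ on the lower edges. By Lemma 2, a tree lies in $L_T$ if and only if:

- its root has exactly $k$ children, all attached by edges labeled $a_0$;
- the subtree $g_i$ rooted at the $i$th child has a marking that satisfies $dom$, for every $i$;
- $\prod_i\tau(g_i)\subseteq T$.

The product depends only on the tree. Hence $L_H\subsetneq L_{T_i}$, and $L_{T_i}\cap L_{T_j}=L_H$ for $i\neq j$. It follows that each MQ or rSQ has different answers under $L_H$ and $L_{T_i}$ for at most one $i$.

Give the learner a labeling of the shape from $L_H$. It is a smallest example for all these targets. Suppose the learner asks at most $q$ queries. Fix random bits for which it succeeds on $L_H$. For at least $M-q$ indices $i$, its run on $L_{T_i}$ is identical and therefore fails. Taking expectations gives $\frac23(M-q)\le\frac13M$, so $q\ge M/2$. ∎

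Let $Q\subseteq\Lambda^P$ be the set of binary polymorphisms. It is definable, since its defining conditions are atoms and equations on the variables indexed by $P$. Every $h\in Q$ equals $h(\pi_1,\pi_2)$, so $Q=\langle\{\pi_1,\pi_2\}\rangle$.

**Lemma 4.** *If $\Gamma$ is not tame, then for every $m\ge2$ there is a sunflower with at least $2^{m-1}-1$ petals, on $O(m)$ variables and with formulas of size $O(m)$.*

*Proof.* Let $y_1,\dots,y_m$ be disjoint blocks of variables, each indexed by $P$.

Suppose there is no link. Adjacency is a definable, reflexive and symmetric relation on $Q$. Its $|Q|$-fold composition $E$ is therefore a definable equivalence relation on $Q$, and it separates $\pi_1$ from $\pi_2$.

Let $H$ say that $E(y_1,y_j)$ holds for all $j$. For a partition $\sigma$ of $\{1,\dots,m\}$ into two nonempty parts, let $T_\sigma$ say that every block is $E$-related to the first block of its part. Putting $\pi_1$ on one part and $\pi_2$ on the other gives a tuple in $T_\sigma\setminus H$. If $\sigma'\ne\sigma$, some part of $\sigma'$ meets both parts of $\sigma$. Hence $T_\sigma\cap T_{\sigma'}=H$.

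Suppose instead that a step $(U,b)$ has no merge. We have
$$U\times Q\subseteq M_i\subseteq U^+\times Q .$$
The first inclusion holds because the fiber of $M_i$ over each $a\in U$ is definable and contains $\pi_1$ and $\pi_2$. The second holds because $U^+\times Q$ is definable and contains the generators of $M_i$.

The projection of $M_1\cap M_2$ onto its first coordinate is definable, lies between $U$ and $U^+$, and misses $b$. It therefore equals $U$. For $\sigma\in\{1,2\}^m$, put
$$T_\sigma=\bigwedge_{j=1}^m M_{\sigma_j}(x,y_j),\qquad H=U\times Q^m .$$
Then $H\subseteq T_\sigma$ and $(b,\pi_{\sigma_1},\dots,\pi_{\sigma_m})\in T_\sigma\setminus H$. Two different $T_\sigma$ together force $x\in U$, so their intersection is $H$. ∎

### 3.2 Consequences of a Link

In this subsection $f_0,\dots,f_\ell$ is a link. A relation is *connected* if any two of its tuples are joined inside it by a sequence of changes of one coordinate.

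**Lemma 5.** *Let $T$ be definable, let $s,t\in T$, and put $s^i=f_i(s,t)$. Then $\prod_v\{s^i_v,s^{i+1}_v\}\subseteq T$ for $0\le i<\ell$. In particular, $T$ is connected.*

*Proof.* Extend $s$ and $t$ by witnesses to all variables of a formula for $T$. Give each variable $z$ either the value $f_i(s_z,t_z)$ or the value $f_{i+1}(s_z,t_z)$. All atoms hold by adjacency. All equations hold because polymorphisms satisfy $h(a,a)=a$. Since $s^0=s$ and $s^\ell=t$, connectedness follows. ∎

Let $\mathbb A$ be the structure on $\Lambda$ whose relations are the predicates and all singletons. It is a core, since its only endomorphism is the identity. A *critical obstruction* for $\mathbb A$ is a finite structure that has no homomorphism to $\mathbb A$, although all its proper substructures have one. Two distinct elements of a structure are at distance one if they occur in a common tuple. A *near-unanimity* operation has arity at least three and returns $a$ whenever all but at most one of its arguments equal $a$.

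We use two published results.

- **(A)** [12, Theorem 2.5 and Corollary 4.5]. Suppose the critical obstructions of a finite core with finitely many relations have bounded diameter. Then the existence of a homomorphism to it is first-order definable, and its relations are preserved by a near-unanimity operation.
- **(B)** [3]. A relation preserved by a near-unanimity operation of arity $k+1$ is $k$-decomposable.

**Lemma 6.** *If $\Gamma$ has a link, there is a least $d\ge1$ such that every definable relation is $d$-decomposable, and $d$ is computable. Moreover, one can decide in polynomial time whether a formula is satisfiable, and find a solution if it is.*

*Proof.* We verify the hypothesis of (A), following [12]. Suppose a critical obstruction has elements $y,z$ at distance at least $\ell+2$. Let $s$ be a homomorphism to $\mathbb A$ after $z$ is deleted, and let $t$ be one after $y$ is deleted. Map an element $v$ at distance $j$ from $y$ to
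$$s_v\ \ (j\le1),\qquad f_{j-1}(s_v,t_v)\ \ (1\le j\le \ell+1),\qquad t_v\ \ (j\ge\ell+1).$$
The cases agree where they overlap. The distances of the elements of any one tuple differ by at most one. So each tuple is preserved by $s$, by adjacency, or by $t$. This gives a homomorphism to $\mathbb A$, a contradiction.

By (A) there is a near-unanimity polymorphism, and exhaustive search finds one, say of arity $k+1$. By (B), each definable relation is the conjunction of its projections onto at most $k$ coordinates. Hence $d$ exists and is determined by the finitely many definable relations of arity at most $k$. Lemma 1 lets us list them.

Satisfiability of a formula is a homomorphism problem for $\mathbb A$, so it is decidable in polynomial time by (A). A solution is found by adding equations one at a time. ∎

### 3.3 The Learning Algorithm

The first phase uses the shrinking idea of Uchida et al. [15].

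**Lemma 7.** *Under a reducible background, a positive example with $N$ edges can be turned into a labeling of the target's shape that lies in $T_{\alpha_*}$, in polynomial time and with $O(N^4)$ MQs.*

*Proof.* A *piece* of a tree consists of a node, an interval of its children, and all descendants of these children except the proper descendants of one chosen node among them. A piece is specified by the first child, the last child and the chosen node, so there are at most $N^3$ pieces.

Try replacing each piece with at least two edges by each single label. Continue from the first result that is positive. There are at most $N$ successful replacements.

If the current example has more edges than the head, some variable is bound to a pointed tree $g$ with at least two edges. This copy of $g$ is a piece, and replacing it by a label of $\tau(g)$ succeeds by (R2). So the process stops only at a labeling of the shape. ∎

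Now let $\Gamma$ be tame, with a link of length $\ell$, a merge $g_{U,b}$ for each step, and $d$ as in Lemma 6. For an edge $x\in V$ and $u\in\Lambda^{V\setminus\{x\}}$, we write $(a,u)$ for the labeling that extends $u$ by $a$ at $x$.

---

**Algorithm 1** *LEARNING_BY_MERGING*

**Input:** A positive example.
**Output:** A rule $\alpha$ with $L(\alpha)=L(\alpha_*)$.

1. Find the shape, its edge set $V$ and a positive labeling $s$ by Lemma 7. Put $S:=\{s\}$.
2. Repeat the following round $\ell d(|\Lambda|-1)$ times.
   - (a) Put $H:=\langle S\rangle$ and $B:=\emptyset$.
   - (b) For each $x\in V$, each step $(U,b)$, each $K\subseteq V\setminus\{x\}$ with $|K|<d$, and each $c\in\Lambda^K$, let
     $$F:=\{u\in\Lambda^{V\setminus\{x\}} : u|_K=c,\ U\times\{u\}\subseteq H\}.$$
     If $F\neq\emptyset$, do the following.
     - Choose $u_1,\dots,u_m\in F$ so that, for every $Z\subseteq V\setminus\{x\}$ with $|Z|<d$, each tuple of $F|_Z$ equals some $u_j|_Z$.
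     - Put $w_1:=u_1$ and $w_j:=g_{U,b}(w_{j-1},u_j)$ for $2\le j\le m$.
     - Add $(b,w_m)$ to $B$.
   - (c) Ask an MQ for every labeling in $B$, and add the positive ones to $S$.
3. Output a rule $\alpha$ of this shape with $T_\alpha=\langle S\rangle$.

---

Write $T=T_{\alpha_*}$. Since $S\subseteq T$ and $T$ is definable, we always have $\langle S\rangle\subseteq T$.

**Lemma 8.** *A merge $g$ for $(U,b)$ is a polymorphism. Let $R\subseteq\Lambda\times\Lambda^Y$ be definable, with $U\times\{u,v\}\subseteq R$. If $(b,u)\in R$ or $(b,v)\in R$, then $(b,g(u,v))\in R$.*

*Proof.* The first claim follows from $M_1\subseteq U^+\times Q$. For the second, consider
$$R'=\{(a,h)\in\Lambda\times\Lambda^P : (a,h(u,v))\in R\}.$$
This relation is definable: substitute for each $y\in Y$ the variable indexed by $(u_y,v_y)$. It contains the generators of $M_1$ or those of $M_2$. Hence it contains $(b,g)$. ∎

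The set $F$ may be exponentially large. The next lemma shows that one query tests all of it.

**Lemma 9.** *In step 2(b), $w_m\in F$. If $(b,u)\in T$ for some $u\in F$, then $(b,w_m)\in T$.*

*Proof.* The set $F$ is definable and the merge is a polymorphism, so every $w_j$ lies in $F$. Also $U\times F\subseteq H\subseteq T$.

By $d$-decomposability it suffices to check the projections of $(b,w_m)$ onto at most $d$ coordinates. On a set that omits $x$, it agrees with $(a,w_m)\in T$ for any $a\in U$.

Now let $R=T|_{\{x\}\cup Z}$, where $x\notin Z$ and $|Z|<d$. Then $R$ is definable and $U\times F|_Z\subseteq R$. Choose $j$ with $u_j|_Z=u|_Z$, so that $(b,u_j|_Z)\in R$. Lemma 8 gives $(b,w_j|_Z)\in R$; for $j=1$ this is immediate. Applying Lemma 8 repeatedly gives $(b,w_i|_Z)\in R$ for all $i\ge j$. ∎

**Lemma 10.** *Suppose a tuple of $T$ differs in one coordinate from a tuple of the current $\langle S\rangle$. Then it belongs to $\langle S\rangle$ after $|\Lambda|-1$ further rounds.*

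*Proof.* Let $x$ be that coordinate and $u$ the common part of the two tuples. At the start of a round, put
$$U=\{a:(a,u)\in H\},\qquad W=\{a:(a,u)\in T\}.$$
Both sets are definable, and $\emptyset\ne U\subseteq W$. It suffices to show that $U$ grows during the round if $U\neq W$.

Choose a minimal definable set $U'$ with $U\subsetneq U'\subseteq W$, and choose $b\in U'\setminus U$. Then $(U,b)$ is a step and $(b,u)\in T$.

Let $K\subseteq V\setminus\{x\}$ with $|K|<d$, and put $c=u|_K$. The corresponding set $F$ contains $u$. By Lemma 9, the query made for $F$ is positive and agrees with $(b,u)$ on $\{x\}\cup K$. On sets that omit $x$, the tuple $(b,u)$ already agrees with a tuple of $H$. The new $\langle S\rangle$ is $d$-decomposable, so it contains $(b,u)$. ∎

**Lemma 11.** *Algorithm 1 identifies the target in polynomial time. Step 2 asks $O(n^d)$ MQs, where $n=|V|$.*

*Proof.* Let $t\in T$ and put $s^i=f_i(s,t)$. Suppose that $s^i\in\langle S\rangle$. For $|Z|\le d$, consider the tuple that equals $s^{i+1}$ on $Z$ and $s^i$ elsewhere. By Lemma 5, it is reached from $s^i$ by at most $d$ single changes inside $T$.

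By Lemma 10, all these tuples belong to $\langle S\rangle$ after $d(|\Lambda|-1)$ further rounds. Then $s^{i+1}\in\langle S\rangle$ by $d$-decomposability. Since $s^0=s$ and $s^\ell=t$, we have $\langle S\rangle=T$ at the end. The output is correct by Lemma 2.

A round asks at most one query for each choice of $x$, $(U,b)$, $K$ and $c$. This is $O(n^d)$ queries, and the number of rounds is constant.

For the running time, note that
$$\langle S\rangle=\{t : t|_Z\in\langle S|_Z\rangle\text{ for all } |Z|\le d\}.$$
Indeed, the right side is definable and contains $S$. It is contained in $\langle S\rangle$ because $\langle S|_Z\rangle\subseteq\langle S\rangle|_Z$ and $\langle S\rangle$ is $d$-decomposable.

Formulas for the relations $\langle S|_Z\rangle$ come from a fixed finite table. So $H$, $F$ and the output have formulas of size $O(n^d)$. The list $u_1,\dots,u_m$ is found by Lemma 6, with one call for each $Z$ and each tuple in $\Lambda^Z$. ∎

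### 3.4 Optimality of the Exponent

We show that a clause on $d$ variables can always be simulated. Write $t[j:=z]$ for $t$ with its $j$th entry replaced by $z$.

**Lemma 12.** *Suppose $\Gamma$ has a link, and let $d$ be as in Lemma 6. There are a definable $R\subseteq\Lambda^d$ and tuples $t,c$ with $t_i\ne c_i$ for all $i$, such that $t$ is the only tuple of $\prod_i\{t_i,c_i\}$ outside $R$.*

*Proof.* For $d=1$, take a singleton and a label outside it. Let $d\ge2$. Some definable relation is $d$-decomposable but not $(d-1)$-decomposable. A suitable projection of it gives a definable $R\subseteq\Lambda^d$ and a tuple $t\notin R$ such that, for each $i$, some $c_i$ satisfies $t[i:=c_i]\in R$.

For $0\le j\le d$, let $\Phi_i^j(t,c)$ be the set of tuples $u$ such that:

- $u_i=c_i$;
- $u_l\in\{t_l,c_l\}$ for $l\le j$, $l\ne i$;
- $u_l=t_l$ for $l>j$, $l\neq i$.

Call $(t,c)$ *$j$-good* if $t\notin R$ and $\Phi_i^j(t,c)\subseteq R$ for every $i$. We have a $0$-good pair, and a $d$-good pair proves the lemma.

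Let $(t,c)$ be $(j-1)$-good. Let $G$ consist of the pairs $(z,e)$, where $z\in\Lambda$ and $e=(e_l)_{l\ne j}$, such that
$$\Phi_i^{j-1}(t[j:=z],e)\subseteq R\quad\text{for all } i\ne j.$$
These sets do not refer to a $j$th entry of $e$. The condition is a conjunction of instances of $R$ whose arguments are $z$, the $e_l$ and the constants $t_l$. So $G$ is definable, and it is connected by Lemma 5.

The relation $G$ contains $(t_j,(c_l)_{l\ne j})$. It also contains $(c_j,(t_l)_{l\ne j})$, because for this pair every set above is $\{t[j:=c_j]\}\subseteq R$. On a path in $G$ from the first pair to the second, the statement $t[j:=z]\in R$ changes from false to true. It does so at a move from some $(z,e)$ to some $(z',e)$.

Put $t'=t[j:=z]$, and let $c'$ extend $e$ by $c'_j=z'$. Then $t'\notin R$. For $i\ne j$,
$$\Phi_i^j(t',c')=\Phi_i^{j-1}(t[j:=z],e)\cup\Phi_i^{j-1}(t[j:=z'],e)\subseteq R .$$
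A tuple of $\Phi_j^j(t',c')$ either lies in $\Phi_i^j(t',c')$ for some $i<j$, or equals $t[j:=z']\in R$. Thus $(t',c')$ is $j$-good. ∎

### 3.5 Proofs of the Theorem and the Corollaries

*Proof of Theorem 1.* Let $\Gamma$ be tame. Lemmas 6, 7 and 11 give the existence of $d$ and the upper bounds.

For the lower bound, take $R,t,c$ from Lemma 12 and variables $x_{i,h}$ for $1\le i\le d$ and $1\le h\le m$. Let $H$ be the conjunction of $R(x_{1,e_1},\dots,x_{d,e_d})$ over all $e\in\{1,\dots,m\}^d$. Let $T_e$ omit the conjunct for $e$. Then $T_e\cap T_{e'}=H$ for $e\ne e'$.

The assignment $x_{i,h}=c_i$ lies in $H$. Changing each $x_{i,e_i}$ to $t_i$ violates exactly the conjunct for $e$. So this is a sunflower with $m^d$ petals on $dm$ variables. Lemma 3 gives the lower bound $\frac12\lfloor n/(2d)\rfloor^d$.

If $\Gamma$ is not tame, Lemmas 2, 3 and 4 give the lower bound $2^{\Omega(n)}$ for rules of size $O(n)$. Querying all labelings of the shape determines $T_{\alpha_*}$ with at most $|\Lambda|^n$ queries. Lemmas 1 and 2 then give a correct rule.

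Finally, the existence of a link is a reachability question in a finite graph. The steps and the relations $M_1,M_2$ are computable by Lemma 1, and $d$ is computable by Lemma 6. ∎

*Proof of Corollary 1.* After repeating a member if necessary, the link is $\pi_1,g,\pi_2$. Let $(U,b)$ be a step and $a\in U$. Lemma 5 for the tuples $(b,\pi_1),(a,\pi_2)\in M_1$, with $i=0$, gives $(b,g)\in M_1$. For the tuples $(a,\pi_1),(b,\pi_2)\in M_2$, with $i=1$, it gives $(b,g)\in M_2$. So $g$ is a merge.

If all predicates are unary, then $\pi_1$ and $\pi_2$ are adjacent, and every definable relation is a product of unary ones. ∎

*Proof of Corollary 2.* In the upward closed case, $\pi_1,\max,\pi_2$ is a link. In the downward closed case, use $\min$. Corollary 1 applies.

Conversely, suppose there is a link. By Lemma 5, neither equality nor disequality is definable. Suppose a predicate $p$ is not constant at position $i$ and contains a tuple $u$ with $u_i=0$ and $u[i:=1]\notin p$. Since $p$ is connected, it contains a tuple $w$ with $w_i=0$ and $w[i:=1]\in p$.

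The relation $p\wedge(x_i=0)$ is connected too. On a path in it from $w$ to $u$, a change at some position $j$ makes raising $x_i$ impossible. Fixing all other coordinates at that point defines a relation on $(x_i,x_j)$ that misses exactly one pair, either $(1,0)$ or $(1,1)$. In the first case the relation is $x_i\le x_j$, which defines equality. So it is $\neg(x_i\wedge x_j)$.

Symmetrically, a failure of downward closure defines $x\vee y$. Both failures together would define disequality.

For the last claim, take the predicates $dom$ and $x_1\vee\dots\vee x_d$. A quantified variable that occurs in no equation can be set to $1$. Hence all definable relations are $d$-decomposable. For $d\ge 2$, the disjunction itself is not $(d-1)$-decomposable. ∎

*Proof of Corollary 3.* Let $\mu(a,b,c)$ be the median of three vertices. For each edge of the taxonomy, the median lies on the side that contains at least two of the arguments. If the medians of two triples are separated by two edges, then so are the arguments in some position. Thus $\mu$ preserves $near$ and is a near-unanimity polymorphism.

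Root the taxonomy and let $k$ be its height. Let $h_i(a)$ be the ancestor of $a$ at depth $\min(\mathrm{depth}(a),i)$. If $near(a,a')$ holds, then $near(h_i(a),h_j(a'))$ holds whenever $|i-j|\le1$. Hence the operations $\mu(x,y,h_i(x))$ for $i=k,\dots,0$, followed by $\mu(x,y,h_i(y))$ for $i=0,\dots,k$, form a link.

For a step $(U,b)$, put $g(x,y)=\mu(x,y,b)$ and choose $a\in U$. Extend $(b,\pi_1)$ and $(a,\pi_2)$ to solutions $s,t$ of a formula for $M_1$. The assignment $z\mapsto\mu(s_z,t_z,b)$ satisfies the atoms, because the constant assignment $b$ does. It satisfies the equations, because $s$ and $t$ agree on them. So $(b,g)\in M_1$, and symmetrically $(b,g)\in M_2$.

By (B), $d\le2$. The relation $near$ is reflexive and is not all of $\Lambda^2$, so $d=2$. ∎

**Remark.** A link alone does not suffice. Let $\Lambda=\{\mathit{off},\mathit{on},1,2\}$, with predicates $dom$ and
$$p_i=\{(\mathit{off},1),(\mathit{off},2),(\mathit{on},i)\}\qquad(i=1,2).$$
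Let $f_i$ equal $\pi_i$, except that it sends $(\mathit{on},\mathit{off})$ and $(\mathit{off},\mathit{on})$ to $\mathit{off}$. Then $\pi_1,f_1,f_2,\pi_2$ is a link. By Lemma 8, however, a merge $g$ for the step $(\{\mathit{off}\},\mathit{on})$ would satisfy both $g(1,2)=1$ and $g(1,2)=2$. So exponentially many queries are needed, although all definable relations are connected and decompose into relations of bounded arity.

## 4 Conclusions

For every fixed reducible background with at least two labels, we have determined the cost of learning one non-recursive rule with an arbitrary conjunctive body from a smallest positive example and membership queries. The cost is $\Theta(n^d)$ if there are a link and merges, and $2^{\Theta(n)}$ otherwise. So whenever subexponentially many queries suffice, there is a learner that uses the optimal order of queries, polynomial time and constantly many rounds.

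The theorem does not cover a single edge label, backgrounds that are not reducible, or targets with several rules. We have shown that tameness is decidable, but have not determined the complexity of deciding it.
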